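\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\rb}{\mathbf r}
\newcommand{\kb}{\mathbf k}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\sM}{\mathsf M}
\newcommand{\se}{\mathsf e}
\newcommand{\fc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\Tr}{Tr}
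\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}

\title{Spatially Resolved Fluctuations of Singular Vectors under High-Dimensional Separable Noise: All Cumulants throughout the Supercritical Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how an outlier singular vector of a low-rank matrix plus separable noise fluctuates on an arbitrary spatial patch. For deterministic signals and any entry distribution with finite moments, we compute all joint cumulants of the patch coefficients. The relative error vanishes as soon as the outlier is at distance $n^{-2/3+\tau}$ from the bulk. The formulas include the non-universal terms and yield a central limit theorem in every direction. For randomly oriented signals, we obtain closed forms for the patchwise and wavelet-coefficient errors down to distance $n^{-1/3+\tau}$ from the detection threshold. These replace a variance formula of Su, stated for Gaussian noise and distances much larger than $n^{-1/6}$, which we show to be incorrect at leading order. We also estimate these errors from one data matrix with unknown noise covariances. This gives a shrinkage rule with an explicit risk gain over optimal singular value shrinkage.
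\end{abstract}

\section{Introduction}

We study a $p\times n$ data matrix
\begin{equation}\label{eq_model}
\wt S=S+Z,\qquad S=\sum_{i=1}^r d_i\ub_i\vb_i^\top,\qquad Z=A^{1/2}XB^{1/2}.
\end{equation}
The rank $r$ is fixed, $p$ is comparable to $n$, the entries of $X$ are i.i.d.\ with variance $1/n$, and $A,B$ are deterministic. Write $\wt\lambda_1\ge\wt\lambda_2\ge\cdots$ for the squared singular values of $\wt S$, padded with zeros, and $\wt\ub_k,\wt\vb_k$ for its singular vectors. A \emph{patch} is a deterministic unit vector $\omega$, such as a coordinate vector or a wavelet. Our subject is the distribution of $\omega^\top\wt\ub_i$ and $\omega^\top\wt\vb_i$ when $\wt\lambda_i$ is an outlier.

\subsection{Spiked Model and Singular Vector Fluctuations}

\subsubsection{First-Order Theory}
A signal component creates an outlier once its strength exceeds a threshold $\gamma$. This is the BBP transition \cite{BBP}. The limiting overlaps of randomly oriented signals were found in \cite{BN}, and they determine the optimal singular value shrinkers \cite{N,GD}. Su and Wu \cite{SW} proved convergence rates for \eqref{eq_model} with random signals and left deterministic signals open. Ding and Yang \cite{DY} proved concentration bounds for eigenvectors when the spikes lie in $A$ or $B$. The bias caused by heterogeneous noise is studied in \cite{LWW}, and methods that exploit the noise profile in \cite{LR,Leeb,LK,ZM}.

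\subsubsection{Fluctuations}
The closest distributional result is that of Bao, Ding and Wang \cite{BDW}. For white noise and signals at a fixed distance above the threshold, they found the non-universal limit law of the angles between empirical and true singular vectors. For spiked covariance matrices with identity bulk, \cite{BDWW} treats all directions and the whole supercritical regime. Eigenvector limit theorems for a general bulk and independent samples appear in \cite{PZHB,YZ}. For separable matrices, Wang and Qin \cite{WQ} recently obtained the law of the outlier \emph{eigenvalues} produced by spikes in $A$ or $B$. We know of no earlier distributional result for the outlier singular vectors of \eqref{eq_model} with general $A,B$ and bounded signal strengths.

\subsection{Motivations}
To shrink a singular vector coefficient by coefficient, one needs its error on each patch. Su \cite{Su} posed this problem. Let $\Delta\ub_i=\wt\ub_i-\ub_i$. Theorem 4.2 of \cite{Su} asserts that
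\begin{equation}\label{eq_su}
\E(\omega^\top\Delta\ub_i)^2=\frac{\Tr B}{n}\Big[\mathcal R_i\,\omega^\top A\omega+\mathcal S_i\frac{\Tr A}{p}\Big]+O\big(n^{-2}(d_i-\gamma)^{-1/2}\big),
\end{equation}
and gives a companion formula for wavelet coefficients. The scalars $\mathcal R_i,\mathcal S_i$ are expected integrals along a matrix Brownian motion. The noise is Gaussian, the signal vectors are random, the $d_i$ have gaps of order one, and $d_i-\gamma\gg n^{-1/6}$.

These hypotheses exclude fixed smooth or sparse signals, which are the natural targets of wavelet methods. Moreover, \eqref{eq_su} is false as stated: the patchwise error is not an affine function of $\omega^\top A\omega$ (Section~\ref{sec_counter}). Its derivation treats the bulk singular vectors as isotropic, which fails when $A$ is not scalar. An improvement must therefore identify the correct leading term as well as weaken the hypotheses.

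\subsection{Contributions}
Our main result, Theorem~\ref{thm_main}, gives every joint cumulant of arbitrary linear forms in $(\wt\ub_i,\wt\vb_i)$. The signal is deterministic and may be localized, the noise need not be Gaussian, and $A,B$ need not be diagonal. The outlier may come within $n^{-2/3+\tau}$ of the bulk, whose edge itself fluctuates on the scale $n^{-2/3}$. Corollary~\ref{cor_clt} deduces asymptotic normality and a short formula for the local variance.

Theorem~\ref{thm_random} treats the random signals of \cite{Su}. It gives closed forms for the patchwise and wavelet-coefficient errors, for non-Gaussian noise, for $d_i-\gamma\ge n^{-1/3+\tau}$, and for gaps of order $d_i-\gamma$. Proposition~\ref{prop_est} estimates these errors consistently without knowledge of $A$ or $B$. Corollary~\ref{cor_risk} computes the risk of the resulting shrinkage rule.

The main external input is the local law of Yang \cite{Y}, in the form proved by Wang and Qin \cite{WQ}. We reduce singular vectors to resolvents as in \cite{BN,KY,BKYY}. We then use recursive cumulant expansions \cite{KKP,LS,HK}, which were applied to singular vectors in \cite{BDW}. Colored noise adds a difficulty: the variance involves two resolvents separated by $A$ or $B$, and the resolvent identity does not evaluate such products. We derive closed equations for them, in the spirit of multi-resolvent laws \cite{CES}, with errors small enough to survive the instability at the edge. For random signals we condition on the noise, as in \cite{BGM}.

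Section~\ref{sec_pre} contains the assumptions and Section~\ref{sec_alg} the estimator. The results are stated in Section~\ref{sec_result} and illustrated in Section~\ref{sec_ex}.

\section{Preliminaries}\label{sec_pre}

\subsection{Required Assumptions}
We write $|x|$ for the Euclidean norm, $\tr=n^{-1}\Tr$, and $\av(N)$ for the trace of $N$ divided by its dimension. The indices $\alpha,\beta,\mu$ range over $\{1,2\}$, and $\bar\alpha=3-\alpha$.

\begin{definition}[Noise transforms]
For $\lambda\in\mathbb C^+$, let $(\sM_1,\sM_2)\in(\mathbb C^+)^2$ be the unique solution of
\[
\sM_1=-\lambda^{-1}\tr(AJ_1),\quad \sM_2=-\lambda^{-1}\tr(BJ_2),\qquad J_1=(I+\sM_2A)^{-1},\quad J_2=(I+\sM_1B)^{-1}.
\]
The functions $m_\alpha=-\av(J_\alpha)/\lambda$ are the Stieltjes transforms of the deterministic approximations to the spectra of $ZZ^\top$ and $Z^\top Z$. Let $\lambda_+$ be their common right edge. All these functions extend analytically across $(\lambda_+,\infty)$. Set $\mathcal T=\lambda m_1m_2$ and $\gamma=\mathcal T(\lambda_+)^{-1/2}$.
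\end{definition}

\begin{definition}[Stochastic domination]
We write $Y\prec Y'$, or $Y=\Op(Y')$, if $\mathbb P(|Y|>n^\eta Y')\le n^{-D}$ for all fixed $\eta,D>0$ and all large $n$, uniformly in the remaining parameters. For deterministic quantities this means $|Y|\le n^\eta Y'$. An event has high probability if it fails with probability $O(n^{-D})$ for every $D$.
\end{definition}

\begin{assumption}\label{assum}
Fix $\tau\in(0,1)$ and $r\ge1$.
\begin{itemize}
\item[(i)] The variables $\sqrt nX_{ab}$ are i.i.d., with a fixed real law of mean zero, variance one and finite moments of all orders. Its cumulants are denoted by $\fc_k$.
\item[(ii)] $\tau\le p/n\le\tau^{-1}$.
\item[(iii)] $A$ and $B$ are positive semidefinite with norm at most $\tau^{-1}$. For each of them, at least a fraction $\tau$ of the eigenvalues exceed $\tau$. Moreover, $1+\sM_2(\lambda_+)\|A\|\ge\tau$ and $1+\sM_1(\lambda_+)\|B\|\ge\tau$.
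\item[(iv)] The strengths $\tau^{-1}\ge d_1\ge\dots\ge d_r>0$ are deterministic. The matrices $U=(\ub_1,\dots,\ub_r)$ and $V=(\vb_1,\dots,\vb_r)$ have orthonormal columns.
\item[(v)] (Random signals only.) $U$ and $V$ are obtained by Gram--Schmidt from matrices that are independent of each other and of $X$. Their entries are i.i.d.\ with a fixed law of mean zero, variance one and finite moments of all orders. For some $1\le r^+\le r$ and all $i\le r^+$,
\[
d_i-\gamma\ge n^{-1/3+\tau},\qquad |d_i-d_k|\ge\tau(d_i-\gamma)\quad(k\ne i).
\]
\end{itemize}
\end{assumption}

Conditions (ii) and (iii) are the usual ones for a regular edge \cite{Y,DY,SW}. The hypotheses of \cite[Theorem 4.2]{Su} imply (i)--(v), after decreasing $\tau$. Constants in $\lesssim$ and $\asymp$ may depend on $\tau$, $r$, the two fixed laws and the order of the cumulant considered.

\subsection{Results on the Noise Resolvent}
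On $\R^{p+n}$, put $C_1=\diag(A,0)$, $C_2=\diag(0,B)$, $C=C_1+C_2$, and
\[
H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad G(z)=(z-H)^{-1},\qquad \Pi(z)=z^{-1}\diag\big(J_1(z^2),J_2(z^2)\big).
\]
With $s_\alpha(z)=-z\sM_\alpha(z^2)$, the defining equations become
\begin{equation}\label{eq_dyson}
\Pi=(z-\Sigma)^{-1},\qquad \Sigma=s_2C_1+s_1C_2,\qquad s_\alpha=\tr(C_\alpha\Pi).
\end{equation}

\begin{theorem}[{\cite{Y}; \cite[Lemma 2.12, Theorems 2.13 and 2.15]{WQ}}]\label{thm_known}
Suppose (i)--(iii) hold. Then $\lambda_+\asymp1$ and $\|Z\|^2=\lambda_++\Op(n^{-2/3})$. Each $\sM_\alpha$ is the Stieltjes transform of a measure of bounded mass on $[0,\lambda_+]$, whose density is $\asymp\sqrt{\lambda_+-x}$ near $\lambda_+$. Fix $\delta,C_0>0$, and let $z^2=E+\mathrm i\eta$ with $\lambda_+\le E\le C_0$ and $n^{-1+\delta}\le\eta\le C_0$. Then, for deterministic unit vectors $x,y$,
\[
x^\top(G(z)-\Pi(z))y\prec n^{-1/2}(E-\lambda_++\eta)^{-1/4}+(n\eta)^{-1}.
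\]
\end{theorem}

In \cite{Y} this requires that $\fc_3=0$ or that one of $A,B$ be diagonal. The restriction is removed in \cite{WQ}.

\section{Proposed Algorithm}\label{sec_alg}

The estimator is designed for random signals. Fix $i\le r^+$ and a patch $\omega\in\R^p$, and define
\[
\wh m_{1,\omega}(\lambda)=\sum_{k\le p,\,k\ne i}\frac{(\omega^\top\wt\ub_k)^2}{\wt\lambda_k-\lambda},\qquad
\wh m_1(\lambda)=\frac1p\sum_{k\le p,\,k\ne i}\frac1{\wt\lambda_k-\lambda}.
\]
Define $\wh m_{2,\omega}$ and $\wh m_2$ in the same way from the $n$ right singular vectors. Let $\wh{\mathcal T}=\lambda\wh m_1\wh m_2$, $n_1=p$ and $n_2=n$. Evaluating all functions and derivatives at $\lambda=\wt\lambda_i$, set
\begin{equation}\label{eq_est}
\begin{gathered}
\wh d_i=\wh{\mathcal T}^{-1/2},\qquad \wh a_\alpha=\frac{\wh m_\alpha}{\wh d_i^2\wh{\mathcal T}'},\qquad
\wh\chi_{\alpha,i}(\omega)=\sqrt{\wh a_\alpha}\,\frac{\wh m_{\alpha,\omega}}{\wh m_\alpha},\\
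\wh e_{\alpha,i}(\omega)=\wh d_i^2\Big[\wh a_{\bar\alpha}\,\lambda\wh m_{\alpha,\omega}'+\frac{n_\alpha}{n_{\bar\alpha}}\,\wh a_\alpha\,(\lambda\wh m_{\alpha,\omega})'\Big].
\end{gathered}
\end{equation}
The first two quantities are plug-in estimators of the OptShrink type \cite{N,SW}. For $\alpha=1$, the last two estimate $p\,\E[(\omega^\top\wt\ub_i)(\omega^\top\ub_i)]$ and $p\,\E(\omega^\top\wt\ub_i)^2$. Their ratio thus estimates the best linear weight for the coefficient $\omega^\top\wt\ub_i$.

\begin{algorithm}[ht]
\caption{Patchwise shrinkage}\label{alg}
\textbf{Input}: $\wt S$, $r^+$, and deterministic orthonormal bases $\{\omega_I\}$ of $\R^p$ and $\{\omega_J\}$ of $\R^n$.

\textbf{Compute}, for each $i\le r^+$:
\begin{itemize}
\item[(i)] $\wh d_i$ and the weights $\wh w_{\alpha,i}=\wh\chi_{\alpha,i}/\wh e_{\alpha,i}$ from \eqref{eq_est}. Replace any of them by $0$ if it is undefined or outside $[-n,n]$.
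\item[(ii)] $\wh\ub_i=\sum_I\wh w_{1,i}(\omega_I)(\omega_I^\top\wt\ub_i)\omega_I$ and $\wh\vb_i=\sum_J\wh w_{2,i}(\omega_J)(\omega_J^\top\wt\vb_i)\omega_J$.
\end{itemize}
\textbf{Output}: $\wh S=\sum_{i\le r^+}\wh d_i\wh\ub_i\wh\vb_i^\top$.
\end{algorithm}

\section{Theoretical Guarantees}\label{sec_result}
The proofs are collected in Appendix~\ref{sec_proofs}.

\subsection{Deterministic Signals}
Let $W=\diag(U,V)$ and $\Lambda=\left(\begin{smallmatrix}0&\diag(d_i)\\ \diag(d_i)&0\end{smallmatrix}\right)$. The positive eigenvalues of $H+W\Lambda W^\top$ are the nonzero singular values of $\wt S$. Define
\[
T(z)=\Pi(z)^{-1}-W\Lambda W^\top,\qquad L(z)=\Lambda^{-1}-W^\top\Pi(z)W.
\]
The map $w\mapsto\Pi Ww$ identifies $\ker L$ with $\ker T$. Let $n_-(\cdot)$ count negative eigenvalues.

\begin{definition}[Regular outlier]\label{def_reg}
A number $\theta=\sqrt{\lambda_+}+\kappa$ with $\kappa\ge n^{-2/3+\tau}$ is a \emph{regular outlier} if:
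\begin{itemize}
\item[(a)] $0$ is a simple eigenvalue of $L(\theta)$, and the other eigenvalues have modulus at least $\tau\sqrt\kappa$;
\item[(b)] the vector $\phi$ spanning $\ker T(\theta)$ satisfies $\phi^\top C\phi\ge\tau|\phi|^2$.
\end{itemize}
Its \emph{index} is $i=n_-(L(\theta))-r+1$. We normalize $\phi$ by $\phi^\top T'(\theta)\phi=1$ and put $\eps=n^{-1/2}\kappa^{-3/4}$.
\end{definition}

Note that $\eps\le n^{-3\tau/4}$. Condition (a) separates the outlier from the others, and holds for small $\tau$ whenever $r=1$ and $\det L(\theta)=0$. Condition (b) is automatic if $A,B\succeq\tau I$.

At a regular outlier, $T^{-1}$ has a simple pole. We define a matrix $R$ and a norm by
\begin{equation}\label{eq_R}
T(z)^{-1}=\frac{\phi\phi^\top}{z-\theta}+R+O(z-\theta),\qquad \|x\|_*=|Rx|+\kappa^{-3/4}|x^\top\phi|.
\end{equation}
We shall see that $|\phi|\asymp\kappa^{1/4}$ and $|x|\lesssim\|x\|_*\lesssim\kappa^{-1/2}|x|$.

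The part of the covariance that does not depend on the entry distribution is built from the kernel
\[
K(z,z')=\frac1{1-t_1t_2}\begin{pmatrix}t_2&1\\1&t_1\end{pmatrix},\qquad t_\alpha=\tr\big(C_\alpha\Pi(z)C_\alpha\Pi(z')\big).
\]
Write $[x,y]=(x^\top C_1y,\,x^\top C_2y)^\top$ and $\kb=[\phi,\phi]$. For $x_1,x_2\in\R^{p+n}$, put $\rb_l=Rx_l$ and $\xi_l=x_l^\top\phi$, and define
\begin{equation}\label{eq_V}
\begin{split}
n\mathcal V(x_1,x_2)={}&[\rb_1,\rb_2]^\top K\kb+[\rb_1,\phi]^\top K[\rb_2,\phi]\\
&+[\xi_2\rb_1+\xi_1\rb_2,\phi]^\top(\partial_zK)\kb+\tfrac12\xi_1\xi_2\,\kb^\top(\partial_z\partial_{z'}K)\kb,
\end{split}
\end{equation}
where $K$ and its derivatives are taken at $z=z'=\theta$.

For the remaining terms, index the rows of $X$ by $a\in\{1,\dots,p\}$ and its columns by $b\in\{p+1,\dots,p+n\}$. Let $\se_a,\se_b$ be the corresponding columns of $C^{1/2}$, and let $D_{ab}=\se_a\se_b^\top+\se_b\se_a^\top$. Thus $H=\sum_{ab}X_{ab}D_{ab}$. For an analytic matrix function $N$, set
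\begin{equation}\label{eq_D}
\mathcal D_xN=(Rx)^\top N(\theta)\phi+\tfrac12(x^\top\phi)\,\phi^\top N'(\theta)\phi,\qquad
g^{(\nu)}_{ab}(x)=\mathcal D_x\big[D_{ab}(\Pi D_{ab})^{\nu-1}\big].
\end{equation}

\begin{theorem}\label{thm_main}
Suppose (i)--(iv) of Assumption~\ref{assum} hold, $S$ is deterministic, and $\theta$ is a regular outlier of index $i$. Let $\psi=(\wt\ub_i,\wt\vb_i)/\sqrt2$, with its sign chosen so that $\phi^\top\psi\ge0$. For every fixed $k\ge1$ and all deterministic $x_1,\dots,x_k\in\R^{p+n}$, the joint cumulant satisfies
\[
\cum\big(x_1^\top(\psi-\phi),\dots,x_k^\top(\psi-\phi)\big)=\mathcal K_k(x_1,\dots,x_k)+\Op\Big(\eps\prod_{l=1}^k\frac{\|x_l\|_*}{\sqrt n}\Big),
\]
with the following leading terms.
\begin{itemize}
\item[(i)] \textbf{Mean.} $\mathcal K_1=\fc_3n^{-3/2}\sum_{ab}g^{(3)}_{ab}(x_1)$.
\item[(ii)] \textbf{Covariance.}
\[
\mathcal K_2=\mathcal V(x_1,x_2)+\frac{\fc_3}{n^{3/2}}\sum_{ab}\Big(g^{(1)}_{ab}(x_1)g^{(2)}_{ab}(x_2)+g^{(2)}_{ab}(x_1)g^{(1)}_{ab}(x_2)\Big)+\frac{\fc_4}{n^2}\sum_{ab}g^{(2)}_{ab}(x_1)g^{(2)}_{ab}(x_2).
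\]
\item[(iii)] \textbf{Higher cumulants.} $\mathcal K_k=\fc_kn^{-k/2}\sum_{ab}\prod_{l=1}^kg^{(1)}_{ab}(x_l)$ for $k\ge3$.
\end{itemize}
If $A,B\succeq\tau I$, then $\mathcal V(x,x)\asymp\|x\|_*^2/n$ for all $x$.
\end{theorem}

The last assertion shows that the error is smaller, by a factor $\Op(\eps)$, than the scale set by $\mathcal V$ in every direction. Put $\iota=0$ if $X$ is Gaussian and $\iota=\|C^{1/2}\phi\|_\infty$ otherwise.

\begin{corollary}\label{cor_clt}
In the setting of Theorem~\ref{thm_main}, the following hold.
\begin{itemize}
\item[(i)] \textbf{Asymptotic normality.} If $A,B\succeq\tau I$ and $\iota\to0$, then for any sequence of deterministic $x\ne0$,
\[
\mathcal V(x,x)^{-1/2}\big(x^\top(\psi-\phi)-\mathcal K_1(x)\big)\Rightarrow\mathcal N(0,1).
\]
\item[(ii)] \textbf{Local variance.} Write $\phi=(\bar\ub,\bar\vb)/\sqrt2$ and $J_1=J_1(\theta^2)$. If a patch $\omega\in\R^p$ satisfies $\delta:=\kappa^{-1/2}|U^\top J_1\omega|+|U^\top AJ_1^2\omega|\le1$, then
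\[
\Var(\omega^\top\wt\ub_i)=(1-|\bar\ub|^2)\,\frac{\omega^\top AJ_1^2\omega}{\Tr(AJ_1^2)}+\Op\Big(\frac{\eps+\delta+\iota}n\Big).
\]
The same holds for $\wt\vb_i$, with $V,B,J_2,\bar\vb$ in place of $U,A,J_1,\bar\ub$.
\end{itemize}
\end{corollary}

\begin{remark}
(a) The center $\bar\ub$ lies in the range of $J_1U$. Colored noise therefore filters the signal as well as shrinking it. The remaining energy $1-|\bar\ub|^2$ is spread according to $A(I+\sM_2A)^{-2}$.

(b) Since $\iota\lesssim\kappa^{1/4}$, the condition $\iota\to0$ holds whenever the outlier approaches the edge, even for a fully localized signal.
\end{remark}

\subsection{Random Signals}
Now assume (v). For $i\le r^+$, choose the sign of $(\wt\ub_i,\wt\vb_i)$ so that $\ub_i^\top\wt\ub_i\ge0$, and put $\eps_i=n^{-1/2}(d_i-\gamma)^{-3/2}$. Evaluating at $\lambda=\mathcal T^{-1}(d_i^{-2})$, define
\[
a_{\alpha,i}=\frac{m_\alpha}{d_i^2\mathcal T'},\qquad Q_{\alpha,i}=\sqrt{a_{\alpha,i}}\,\frac{J_\alpha}{\av(J_\alpha)},\qquad
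\Gamma_{1,i}=\big(1-\av(Q_{1,i}^2)\big)\frac{AJ_1^2}{\av(AJ_1^2)}.
\]
Define $\Gamma_{2,i}$ likewise from $Q_{2,i}$, $B$ and $J_2$. The numbers $a_{\alpha,i}$ are the asymptotic squared overlaps of \cite{BN,SW}. Finally, let
\[
\chi_{\alpha,i}(\omega)=\omega^\top Q_{\alpha,i}\,\omega,\qquad e_{\alpha,i}(\omega)=\omega^\top(Q_{\alpha,i}^2+\Gamma_{\alpha,i})\omega,\qquad S_{r^+}=\sum_{i\le r^+}d_i\ub_i\vb_i^\top.
\]

\begin{theorem}\label{thm_random}
Suppose (i)--(v) of Assumption~\ref{assum} hold. Let $\omega_I\in\R^p$ and $\omega_J\in\R^n$ be patches.
\begin{itemize}
\item[(i)] \textbf{Patchwise error.} For $i\le r^+$,
\begin{align*}
p\,\E(\omega_I^\top\Delta\ub_i)^2&=\omega_I^\top\big[(I-Q_{1,i})^2+\Gamma_{1,i}\big]\omega_I+\Op(\eps_i),\\
n\,\E(\omega_J^\top\Delta\vb_i)^2&=\omega_J^\top\big[(I-Q_{2,i})^2+\Gamma_{2,i}\big]\omega_J+\Op(\eps_i).
\end{align*}
\item[(ii)] \textbf{Wavelet-coefficient error.} For bounded deterministic numbers $\varphi_i$,
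\begin{multline*}
pn\,\E\Big\langle\sum_{i\le r^+}\varphi_i\wt\ub_i\wt\vb_i^\top-S_{r^+},\ \omega_I\omega_J^\top\Big\rangle^2\\
=\sum_{i\le r^+}\Big[\varphi_i^2e_{1,i}(\omega_I)e_{2,i}(\omega_J)-2\varphi_id_i\chi_{1,i}(\omega_I)\chi_{2,i}(\omega_J)+d_i^2\Big]+\Op(\eps_{r^+}).
\end{multline*}
\end{itemize}
\end{theorem}

Part (i), and part (ii) with $\varphi_i=d_i$, evaluate the quantities in \cite[Theorem 4.2(ii)--(iii)]{Su}. As $d_i\downarrow\gamma$ we have $Q_{1,i}\to0$, and the first right-hand side becomes $1+\omega_I^\top AJ_1^2\omega_I/\av(AJ_1^2)+o(1)$. The normalized error thus stays bounded near the threshold and continues to depend on the patch.

\begin{proposition}\label{prop_est}
Under (i)--(v), for $i\le r^+$ and every patch $\omega$,
\[
|\wh d_i-d_i|+|\wh\chi_{\alpha,i}(\omega)-\chi_{\alpha,i}(\omega)|+|\wh e_{\alpha,i}(\omega)-e_{\alpha,i}(\omega)|\prec\eps_i.
\]
\end{proposition}

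\begin{corollary}\label{cor_risk}
Assume also that $A,B\succeq\tau I$. Let $b_{\alpha,i}$ be the average of $\chi_{\alpha,i}^2/e_{\alpha,i}$ over the corresponding basis in Algorithm~\ref{alg}. Then
\[
\E\|\wh S-S_{r^+}\|_F^2=\sum_{i\le r^+}d_i^2(1-b_{1,i}b_{2,i})+\Op(\eps_{r^+}).
\]
Optimal singular value shrinkage has the same risk formula with $a_{\alpha,i}$ in place of $b_{\alpha,i}$. One always has $b_{\alpha,i}\ge a_{\alpha,i}$, with equality only if $\chi_{\alpha,i}/e_{\alpha,i}$ is constant on the basis. In particular, $b_{1,i}>a_{1,i}$ if $A$ is not scalar and is diagonal in $\{\omega_I\}$.
\end{corollary}

\section{Worked Examples}\label{sec_ex}

\subsection{Colored Noise}\label{sec_counter}
Let $p=n$ be divisible by four and $B=I$. Let $A$ have eigenvalues $1,2,3,4$ with equal multiplicities. Take Gaussian noise, Haar signal vectors and fixed $d_1>d_2>\gamma$. The scalar transforms do not depend on $n$. The two expressions in (iii) are positive by \cite[Lemma 2.5]{Y}, so the hypotheses of \cite[Theorem 4.2]{Su} hold.

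If $A\omega=x\omega$, Theorem~\ref{thm_random} gives
\[
p\,\E(\omega^\top\Delta\ub_1)^2\to h(x)=\Big(1-\frac q{1+\sM_2x}\Big)^2+\frac{\varsigma x}{(1+\sM_2x)^2},
\]
where $\sM_2<0$, $q=\sqrt{a_{1,1}}/\av(J_1)\in(0,1)$, and $\varsigma$ is a constant. Suppose \eqref{eq_su} held, even with remainder $o(1/n)$. Then $h$ would agree with an affine function $\ell$ at $x=1,2,3,4$. Since $(1+\sM_2x)^2(h-\ell)$ is a polynomial of degree at most three, this forces $h\equiv\ell$. But $h(x)\to1$ as $x\to\infty$, while $h(0)<1$. Hence no choice of $\mathcal R_1,\mathcal S_1$ makes \eqref{eq_su} true.

\subsection{White Noise}
For scalar $A$, Theorem~\ref{thm_random}(i) reduces to $2(1-\sqrt{a_{1,i}})$, in agreement with $|\Delta\ub_i|^2=2-2\ub_i^\top\wt\ub_i$.

As a check on \eqref{eq_V}, take $p=n$, $A=B=I$, $r=1$, a fixed $d>1$, and Gaussian noise. Put $w_\pm=(\ub,\pm\vb)/\sqrt2$. Then $\theta=d+1/d$, $\phi=\sqrt{1-d^{-2}}\,w_+$, and
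\[
\mathcal V(w_+,w_-)=0,\qquad 4(1-d^{-2})\,n\mathcal V(w_\pm,w_\pm)=\frac{(d^2\pm1)^2}{d^4(d^4-1)}.
\]
Since $\vb^\top\wt\vb=(w_+-w_-)^\top\psi$, the limiting variance of $\sqrt n(\vb^\top\wt\vb)^2$ is $2(d^4+1)/(d^4(d^4-1))$. This is the value given by \cite[Theorem 2.3]{BDW}.

\section{Discussion and Future Directions}
Our patches are fixed in advance. Bases learned from the same data, such as those in \cite{Su}, need a separate analysis, and we make no claim about the H\"older-class risk bounds stated there. The estimator of Section~\ref{sec_alg} is justified only for random signals. For a deterministic signal, undoing the filter $J_1$ when $A$ is unknown is a natural next problem. We do not claim that our remainders are optimal. The critical window $\kappa\asymp n^{-2/3}$ and noise with few moments are also left open.

\appendix
\section{Proofs of the Main Results}\label{sec_proofs}

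Since $\Pi(\theta)^{-1}\succeq\tau\theta I$ and $d_1\le\tau^{-1}$, all outlier locations below satisfy $\theta\lesssim1$. Put $\Psi=n^{-1/2}\kappa^{-1/4}$. We repeatedly use
\begin{equation}\label{eq_scales}
n^{-1/2}\lesssim\Psi\lesssim\sqrt n\,\Psi^2\lesssim\eps=\Psi\kappa^{-1/2}=n\Psi^3 .
\end{equation}
Let $\DD=\{|z-\theta|\le c\kappa\}$ for a small constant $c>0$. With $\Omega=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $t=\diag(t_1,t_2)$, we have
\begin{equation}\label{eq_K}
K=(\Omega-t)^{-1},\qquad (I-t\Omega)^{-1}=\Omega K,\qquad I+Kt=K\Omega.
\end{equation}
Transposes never include complex conjugation. Bounds in the sense of $\prec$ pass to expectations for variables with polynomially bounded moments, and we use this without comment.

\subsection{Estimates near an Outlier}

\begin{lemma}\label{lem_basic}
Assume (i)--(iii) and $n^{-2/3+\tau}\le\kappa\lesssim1$.
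\begin{itemize}
\item[(a)] At $z=z'=\theta$, we have $t_\alpha\asymp1$, $-s_\alpha'\asymp-\partial_zt_\alpha\asymp\kappa^{-1/2}$, and $1-t_1t_2\asymp\kappa^{1/2}$.
\item[(b)] For $z,z'\in\DD$, we have $\|\Pi\|+\|\Pi^{-1}\|\lesssim1$, $\|\Pi'\|+\|K\|\lesssim\kappa^{-1/2}$, and $\|\Pi''\|\lesssim\kappa^{-3/2}$.
\item[(c)] For deterministic unit vectors $x,y$, simultaneously for all $z\in\DD$,
\begin{equation}\label{eq_ll}
x^\top(G-\Pi)y\prec\Psi,\qquad |Gx|\prec\kappa^{-1/4},\qquad \|G\|\prec\kappa^{-1}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The square-root density gives $-s_\alpha'(\theta)\asymp\kappa^{-1/2}$. It also gives $|s_\alpha'|\lesssim\kappa^{-1/2}$ and $|s_\alpha''|\lesssim\kappa^{-3/2}$ for $|z-\theta|\le\kappa/2$. By (iii) and the monotonicity of $\sM_\alpha$, the eigenvalues of $\Pi(\theta)$ are of order one. The bounds on $\Pi$, on its derivatives and on $t_\alpha$ now follow from $-\Pi'=\Pi(I-\Sigma')\Pi$.

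Let $q_\alpha=\tr(C_\alpha\Pi(\theta)^2)\asymp1$. Differentiating \eqref{eq_dyson} at $\theta$ gives
\begin{equation}\label{eq_sprime}
-s_\alpha'=q_\alpha-t_\alpha s_{\bar\alpha}'.
\end{equation}
Thus $-(1-t_1t_2)s_1'=q_1+t_1q_2\asymp1$, which completes (a). On $\DD^2$, the product $t_1t_2$ varies by $O(c\kappa^{1/2})$. This bounds $K$ when $c$ is small.

For (c), work on the high-probability event $\|H\|\le\sqrt{\lambda_+}+\kappa/4$, and take $x,y$ real by linearity. Theorem~\ref{thm_known} gives the first bound for $|\operatorname{Im}z|\ge\eps\kappa$, because $(n\eps\kappa)^{-1}=\Psi$. With $z_0=\theta+\mathrm ic\kappa$, the spectral theorem gives
\[
|G(z)x|^2\lesssim|G(z_0)x|^2=\frac{|\operatorname{Im}x^\top G(z_0)x|}{c\kappa}\prec\frac{\kappa^{1/2}+\Psi}{\kappa}\lesssim\kappa^{-1/2}.
\]
Hence the derivative of $x^\top(G-\Pi)y$ is $\Op(\kappa^{-1/2})$ on $\DD$. Since $\eps\kappa\cdot\kappa^{-1/2}=\Psi$, the first bound extends to all of $\DD$. A polynomially fine net makes it simultaneous in $z$. The same applies to vectors that depend on $z$ with a polynomial Lipschitz constant.
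\end{proof}

Let $\wt G=(z-H-W\Lambda W^\top)^{-1}$ and $\wh L=\Lambda^{-1}-W^\top GW$. The Woodbury formula gives
\begin{equation}\label{eq_wood}
\wt G=G+GW\wh L^{-1}W^\top G,\qquad T^{-1}=\Pi+\Pi WL^{-1}W^\top\Pi.
\end{equation}

\begin{lemma}\label{lem_pole}
Let $L_0$ be an analytic symmetric matrix function on $\DD$, real on the real axis, with $\|L_0'\|\lesssim\kappa^{-1/2}$ and $\|L_0''\|\lesssim\kappa^{-3/2}$. Suppose that $\ker L_0(\theta)$ is spanned by a real unit vector $w$ with $w^\top L_0'(\theta)w\gtrsim\kappa^{-1/2}$, and that the other eigenvalues of $L_0(\theta)$ have modulus $\gtrsim\kappa^{1/2}$. Then, for small $c$,
\[
\|L_0(z)^{-1}\|\lesssim\frac{\kappa^{1/2}}{|z-\theta|},\qquad \operatorname{Res}_\theta L_0^{-1}=yy^\top,\qquad y=\frac{w}{\sqrt{w^\top L_0'(\theta)w}}.
\]
Suppose also that $\sup_\DD\|\wh L-L_0\|\prec\Psi$. Then, with high probability, $H+W\Lambda W^\top$ has exactly one eigenvalue in $\DD$. It equals $\wt\lambda_i^{1/2}=\theta+\Op(\eps\kappa)$, where $i=n_-(L_0(\theta))-r+1$. Moreover, $\|\wh L^{-1}\|\prec\kappa^{-1/2}$ on $\partial\DD$.
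\end{lemma}

\begin{proof}
Write $L_0(z)$ in blocks along $w$ and $w^\perp$. For small $c$, the block on $w^\perp$ has inverse $O(\kappa^{-1/2})$. The off-diagonal block is $O(|z-\theta|\kappa^{-1/2})$. The Schur complement is therefore
\[
(z-\theta)\,w^\top L_0'(\theta)w+O(|z-\theta|^2\kappa^{-3/2}).
\]
This proves the first two claims. It also shows that $\det L_0$ has a single simple zero in $\DD$, and that $n_-(L_0(s))=n_-(L_0(\theta))$ at $s=\theta+c\kappa$.

Fix a small $\eta>0$. With high probability, $\|L_0^{-1}(\wh L-L_0)\|\le1/2$ on the part of $\DD$ where $|z-\theta|\ge n^\eta\eps\kappa$. There, every matrix on the segment from $L_0$ to $\wh L$ is invertible, and $\|\wh L^{-1}\|\le2\|L_0^{-1}\|$. By the argument principle, $\det\wh L$ has exactly one zero in $\DD$, within $n^\eta\eps\kappa$ of $\theta$. Its zeros are the eigenvalues in question, because
\[
\det(z-H-W\Lambda W^\top)=\det(z-H)\det\Lambda\det\wh L(z).
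\]
Finally, compute the inertia of $\left(\begin{smallmatrix}s-H&W\\W^\top&\Lambda^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements. This shows that the number of eigenvalues above $s$ is $n_-(\wh L(s))-r=n_-(L_0(s))-r$.
\end{proof}

\subsection{Reduction to the Resolvent}
Put $\Xi=\Pi^{-1}(G-\Pi)\Pi^{-1}$.

\begin{lemma}\label{lem_lin}
In the setting of Theorem~\ref{thm_main}, $Y(x):=\mathcal D_x\Xi$ satisfies
\[
Y(x)\prec n^{-1/2}\|x\|_*,\qquad x^\top(\psi-\phi)=Y(x)+\Op(\eps n^{-1/2}\|x\|_*).
\]
\end{lemma}

\begin{proof}
We have $L'=W^\top\Pi(I-\Sigma')\Pi W$. By Lemma~\ref{lem_basic} and Definition~\ref{def_reg}, Lemma~\ref{lem_pole} applies with $L_0=L$. Together with \eqref{eq_wood}, it gives \eqref{eq_R} with $\phi=\pm\Pi(\theta)Wy$, so $|\phi|\asymp\kappa^{1/4}$. It also gives $\|T^{-1}\|\lesssim\kappa^{-1/2}$ on $\partial\DD$. Hence $\|R\|\lesssim\kappa^{-1/2}$ and $\|x\|_*\lesssim\kappa^{-1/2}|x|$.

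The constant term of $TT^{-1}=I$ at $\theta$ gives
\[
x=T(\theta)Rx+T'(\theta)\phi\,(x^\top\phi).
\]
In particular, $|x|\lesssim\|x\|_*$. On $\partial\DD$ we have $\|T(z)-T(\theta)\|\lesssim\kappa^{1/2}$, so $\|T(z)^{-1}T(\theta)\|\lesssim1$. The same identity then yields $|T(z)^{-1}x|\lesssim\|x\|_*$ on $\partial\DD$.

The bound on $Y(x)$ follows from \eqref{eq_ll} and Cauchy's estimate for $\Xi'(\theta)$. Next, let $N=W^\top(G-\Pi)W$. Inserting $\wh L^{-1}=L^{-1}+L^{-1}N\wh L^{-1}$ and its transpose into \eqref{eq_wood} gives the exact identity
\[
\wt G=T^{-1}+T^{-1}\Xi T^{-1}+T^{-1}\Xi\Pi W\wh L^{-1}W^\top\Pi\Xi T^{-1}.
\]
Apply $\frac1{2\pi\mathrm i}\oint_{\partial\DD}x^\top(\cdot)x'\,dz$. The left side gives $(x^\top\psi)(x'^\top\psi)$. The first two terms give $(x^\top\phi)(x'^\top\phi)$ and $(x^\top\phi)Y(x')+(x'^\top\phi)Y(x)$. The last is $\Op(\kappa\cdot\Psi^2\kappa^{-1/2}\|x\|_*\|x'\|_*)$, and $\kappa^{1/2}\Psi^2=1/n$. Thus
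\begin{equation}\label{eq_prod}
(x^\top\psi)(x'^\top\psi)=\big(x^\top\phi+Y(x)\big)\big(x'^\top\phi+Y(x')\big)+\Op(n^{-1}\|x\|_*\|x'\|_*).
\end{equation}
Let $x_0=\phi/|\phi|$, so that $n^{-1/2}\|x_0\|_*\lesssim\eps|\phi|$. Taking $x=x'=x_0$ and using the sign convention gives $x_0^\top\psi=(|\phi|+Y(x_0))(1+\Op(\eps^2))$. Now take $x'=x_0$ in \eqref{eq_prod} and divide by $x_0^\top\psi$. The claim follows because $\eps^2|x^\top\phi|\le\eps n^{-1/2}\|x\|_*$.
\end{proof}

\subsection{Cumulants of the Resolvent}
Let $\DD^\circ=\{z\in\DD:|\operatorname{Im}z|\ge n^{-10}\}$. On this set, $\|G\|\le n^{10}$ deterministically. For $0\le l\le k$, fix real unit vectors $x_l,y_l$ and points $z_l\in\DD^\circ$. Writing $D=D_{ab}$, put
\[
Y_l=x_l^\top\Xi(z_l)y_l,\qquad g_l^{(\nu)}=x_l^\top D(\Pi(z_l)D)^{\nu-1}y_l.
\]
For nonempty sets of indices, define
\begin{align*}
\mathcal C(\{l\})&=\fc_3n^{-3/2}\sum_{ab}g_l^{(3)},\qquad\qquad \mathcal C(\mathcal I)=\fc_{|\mathcal I|}n^{-|\mathcal I|/2}\sum_{ab}\prod_{l\in\mathcal I}g_l^{(1)}\quad(|\mathcal I|\ge3),\\
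\mathcal C(\{l,j\})&=\frac1n\Big([x_l,x_j]^\top K(z_l,z_j)[y_l,y_j]+[x_l,y_j]^\top K(z_l,z_j)[y_l,x_j]\Big)\\
&\quad+\frac{\fc_3}{n^{3/2}}\sum_{ab}\big(g_l^{(1)}g_j^{(2)}+g_l^{(2)}g_j^{(1)}\big)+\frac{\fc_4}{n^2}\sum_{ab}g_l^{(2)}g_j^{(2)}.
\end{align*}

\begin{lemma}\label{lem_cum}
For fixed $k\ge0$, $\cum(Y_0,\dots,Y_k)=\mathcal C(\{0,\dots,k\})+\Op(\eps\Psi^{k+1})$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Entry bounds.}
In this proof, $x_a$ means $\se_a^\top x$ and $\pi_a$ means $\se_a^\top\Pi\se_a$, and likewise for $b$. Let $\partial=\partial/\partial X_{ab}$ and
\[
h_y(z)=G\Pi^{-1}y=y+G(H-\Sigma)y.
\]
By \eqref{eq_ll}, $x^\top(h_y-y)\prec\Psi$ and $|h_y|\prec\kappa^{-1/4}$ for deterministic unit $x,y$. Since $\partial G=GDG$,
\[
\wh g_l^{(\nu)}:=\partial^\nu Y_l/\nu!=h_{x_l}^\top D(GD)^{\nu-1}h_{y_l}\qquad(1\le l\le k).
\]
For $l=0$, we instead put $\wh g_0^{(\nu)}=x_0^\top D(GD)^{\nu-1}h_{y_0}$.

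Let $\rho_a=\Psi+\sum_l(|(x_l)_a|+|(y_l)_a|)\lesssim1$, and define $\rho_b$ likewise. Put $\sigma=\rho_a+\rho_b$ and $\langle\cdot\rangle=n^{-2}\sum_{ab}$. By \eqref{eq_scales},
\begin{equation}\label{eq_rho}
\langle\rho_a\rangle\lesssim\Psi,\qquad\langle\rho_a^2\rangle\lesssim\Psi^2,\qquad\langle\rho_a^j\rangle\lesssim n^{-1}\quad(j\ge3).
\end{equation}
The same holds for $\rho_b$, and averages of $\rho_a^j\rho_b^{j'}$ factorize up to constants.

The $2\times2$ matrix of $G$ on $\se_a,\se_b$ is $\diag(\pi_a,\pi_b)+\Op(\Psi)$. The matrix $\Omega(\diag(\pi_a,\pi_b)\Omega)^{\nu-1}$ is diagonal for even $\nu$ and antidiagonal for odd $\nu$. Since $\Psi\sigma\le2\rho_a\rho_b$, it follows that
\begin{equation}\label{eq_g}
\wh g_l^{(\nu)}-g_l^{(\nu)}\prec\Psi\sigma,\qquad
|\wh g_l^{(\nu)}|+|g_l^{(\nu)}|\prec\begin{cases}\sigma^2&\text{for all }\nu,\\ \rho_a\rho_b&\text{for odd }\nu.\end{cases}
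\end{equation}
We also use the identities
\begin{align}
\mathsf S[N]:=\frac1n\sum_{ab}DND&=\sum_\mu\tr(C_\mu N)C_{\bar\mu}+\frac1n\sum_\mu C_\mu N^\top C_{\bar\mu},\label{eq_S}\\
\sum_{ab}(x^\top Dy)(x'^\top Dy')&=[x,x']^\top\Omega[y,y']+[x,y']^\top\Omega[y,x'].\label{eq_pair}
\end{align}
Finally, consider a product of $j\ge2$ resolvents and bounded deterministic matrices. By \eqref{eq_ll}, its bilinear forms in deterministic unit vectors are $\Op(\kappa^{3/2-j})$, and hence so is its normalized trace.

\medskip\noindent\textbf{Step 2: The expansion.}
For a centered variable $\mathsf x$ with cumulants $\varkappa_m$ and a smooth function $f$, the cumulant expansion \cite{KKP,LS} states that
\[
\E\,\mathsf xf(\mathsf x)=\sum_{m=2}^{M}\frac{\varkappa_m}{(m-1)!}\E\,\partial^{m-1}f(\mathsf x)+\mathrm{Rem},
\]
where, for every $s>0$,
\[
|\mathrm{Rem}|\lesssim_M\E|\mathsf x|^{M+1}\sup_{[-s,s]}|\partial^Mf|+\E\big[|\mathsf x|^{M+1}\mathbf 1_{|\mathsf x|>s}\big]\sup_\R|\partial^Mf|.
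\]
We apply it to $X_{ab}$ with $s=n^{-1/4}$. The second part of the remainder is then smaller than any power of $1/n$. Moving $X_{ab}$ within $[-s,s]$ changes $H$ by a multiple $O(n^{-1/4})$ of $D$. By the rank-two Woodbury formula, this preserves the bounds $x^\top Gy\prec1$ and $|Gx|\prec\kappa^{-1/4}$. All derivatives occurring below are therefore $\Op(n)$ on $[-s,s]$. The summed remainder is $\Op(n^{3-(M+1)/2})$, which is negligible for large fixed $M$.

Write $F_{\mathcal J}=\prod_{l\in\mathcal J}Y_l$ for $\mathcal J\subset\{1,\dots,k\}$. For an array $f=(f_{ab})$, put $f^{(\nu)}=\partial^{\nu-1}f/(\nu-1)!$. Up to the remainder, Leibniz' rule gives
\begin{equation}\label{eq_exp}
\E\Big[F_{\mathcal J}\sum_{ab}X_{ab}f_{ab}\Big]=\sum_{\mathcal I\subset\mathcal J}\ \sum_{\nu_0,\,(\nu_l)_{l\in\mathcal I}\ge1}\E\Big[\Big(\fc_mn^{-m/2}\sum_{ab}f^{(\nu_0)}\prod_{l\in\mathcal I}\wh g_l^{(\nu_l)}\Big)F_{\mathcal J\setminus\mathcal I}\Big],
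\end{equation}
where $m=\nu_0+\sum_{l\in\mathcal I}\nu_l$ ranges from $2$ to $M$.

With $q=|\mathcal I|+1\le m$, we call the expression in round brackets a term of \emph{type} $(q,m)$. Its \emph{size} is its modulus divided by $\Psi^{q-1}$. A term of size $\Op(\delta)$ contributes $\Op(\delta\Psi^{|\mathcal J|})$ to \eqref{eq_exp}. We write $N\doteq N'+O(\delta)$ if $\E[(N-N')F_{\mathcal J}]\prec\delta\Psi^{|\mathcal J|}$ for every $\mathcal J$.

\medskip\noindent\textbf{Step 3: Traces.}
We first record a crude bound on sizes. For $q\ge2$, bound one factor $\wh g_l/\Psi$ by $\sigma^2/\Psi$ and the others by $\sqrt n$. This gives
\begin{equation}\label{eq_crude}
\text{size}\prec\max_{ab}|f^{(\nu_0)}|\cdot\begin{cases}n^{2-m/2}&q=1,\\ n^{1+(q-m)/2}\Psi&q\ge2.\end{cases}
\end{equation}

Let $\delta_\alpha=\tr(C_\alpha(G-\Pi))=\tr(C_\alpha\Pi(H-\Sigma)G)$ at a point $z\in\DD^\circ$. By \eqref{eq_ll}, $\delta_\alpha\prec\Psi$. Apply \eqref{eq_exp} to $f=\tr(C_\alpha\Pi DG)$. We have $f^{(\nu)}\prec1/n$ for all $\nu$. For odd $\nu$ we have $f^{(\nu)}\prec\Psi/n$, by the parity argument of Step 1 and because $\Pi C_\alpha\Pi$ is block diagonal. Since $m=q$ forces $\nu_0=1$, \eqref{eq_crude} shows that all types other than $(1,2)$ have size $\Op(\Psi^2)$.

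By \eqref{eq_S}, the term of type $(1,2)$ and the term containing $\Sigma$ combine to
\[
\tr\big(C_\alpha\Pi(\mathsf S[G]-\Sigma)G\big)=t_\alpha(z,z)\delta_{\bar\alpha}+\Op(\Psi^2).
\]
Thus $\delta_\alpha\doteq t_\alpha\delta_{\bar\alpha}+O(\Psi^2)$. Solving this system with \eqref{eq_K} costs a factor $\kappa^{-1/2}$, so
\begin{equation}\label{eq_delta}
\delta_\alpha\doteq O(\eps\Psi).
\end{equation}

Next, for $z,z'\in\DD^\circ$, let $N=G(z)C_\beta G(z')$ and $\wh t_{\alpha\beta}=\tr(C_\alpha N)$. Then
\[
N=\Pi(z)C_\beta G(z')+\Pi(z)(H-\Sigma(z))N,\qquad \partial N=G(z)DN+NDG(z').
\]
Apply \eqref{eq_exp} to $f=\tr(C_\alpha\Pi(z)DN)$. Here $f^{(\nu)}\prec\kappa^{-1/2}/n$, so by \eqref{eq_crude} all types other than $(1,2)$ have size $\Op(\eps)$. The remaining contribution is
\[
\tr\Big(C_\alpha\Pi(z)\big\{(\mathsf S[G(z)]-\Sigma(z))N+\mathsf S[N]G(z')\big\}\Big)=t_\alpha\wh t_{\bar\alpha\beta}+\Op(\Psi\kappa^{-1/2}+n^{-1}\kappa^{-3/2}).
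\]
Hence $\wh t\doteq t+t\Omega\wh t+O(\eps)$, and \eqref{eq_K} gives
\begin{equation}\label{eq_that}
\wh t\doteq\Omega Kt+O(\eps\kappa^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 4: Bilinear forms in two resolvents.}
Let $y,y'$ be among the vectors $x_l,y_l$, and put $h=h_y(z)$ and $h'=h_{y'}(z')$. We claim that
\begin{equation}\label{eq_two}
\Omega[h,h']\doteq K(z,z')[y,y']+O(\eps\kappa^{-1/2}).
\end{equation}
Let $w=G(z)C_\beta h'$, so that $h^\top C_\beta h'=y^\top C_\beta h'+y^\top(H-\Sigma(z))w$. We have $|w|\prec\kappa^{-5/4}$, and deterministic unit components of $w$ are $\Op(\kappa^{-1/2})$. Also $\partial w=G(z)Dw+NDh'$. Apply \eqref{eq_exp} to $f=y^\top Dw$. The term of type $(1,2)$ and the term containing $\Sigma$ combine to
\[
y^\top(\mathsf S[G(z)]-\Sigma(z))w+y^\top\mathsf S[N]h'=\sum_\mu\wh t_{\mu\beta}\,y^\top C_{\bar\mu}y'+\Op(\eps).
\]
By \eqref{eq_that} and $I+Kt=K\Omega$, this gives \eqref{eq_two}, provided all other terms have size $\Op(\eps\kappa^{-1/2})$.

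For type $(2,2)$, \eqref{eq_pair} bounds the size by $n^{-1}\Psi^{-1}|w|\kappa^{-1/4}\prec\eps\kappa^{-1/2}$. For $m\ge3$, put $\zeta_a=\rho_a+\kappa^{1/2}|w_a|$, and likewise $\zeta_b$. Then $\zeta_a\prec1$ and $\langle\zeta_a^2\rangle\prec\eps^2$. Each term of a derivative of $f$ either ends in a component of $w$, or contains one entry of $N$ and ends in a component of $h'$. Therefore
\[
\kappa^{1/2}|f|\le|y_a|\zeta_b+|y_b|\zeta_a,\qquad \kappa^{1/2}|f^{(\nu)}|\prec(|y_a|+|y_b|)(\zeta_a+\zeta_b)\prec\sigma.
\]
The size multiplied by $\kappa^{1/2}$ is $\lesssim n^{(3+q-m)/2}\langle\kappa^{1/2}|f^{(\nu_0)}|\prod_{l\in\mathcal I}|\wh g_l^{(\nu_l)}|\rangle$. We bound this using \eqref{eq_rho}, \eqref{eq_g} and Cauchy--Schwarz:
\[
\begin{array}{l|l}
\text{case}&\text{bound}\\ \hline
q=1,\ m\ge3&\sqrt n\,\langle(|y_a|+|y_b|)(\zeta_a+\zeta_b)\rangle\prec\eps\\
q\ge3,\ m=q&n^{3/2}\langle\sigma\rho_a^2\rho_b^2\rangle\lesssim\sqrt n\,\Psi^2\\
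q\ge2,\ m=q+1,\ \nu_l=1\text{ for some }l\in\mathcal I&n\langle\sigma\rho_a\rho_b\rangle\lesssim n\Psi^3\\
q=2,\ \nu_0=1,\ \nu_l=2&n\langle(|y_a|\zeta_b+|y_b|\zeta_a)\sigma^2\rangle\prec\eps\\
q\ge2,\ m\ge q+2&\sqrt n\,\langle\sigma^3\rangle\lesssim n^{-1/2}
\end{array}
\]
These cases exhaust $m\ge3$, and each bound is $\Op(\eps)$. This proves \eqref{eq_two}.

\medskip\noindent\textbf{Step 5: The moment recursion.}
We have $Y_0=x_0^\top(H-\Sigma)h_{y_0}$. Apply \eqref{eq_exp} to $f=x_0^\top Dh_{y_0}$, for which $f^{(\nu)}=\wh g_0^{(\nu)}$. We show that the terms belonging to $\mathcal I$ sum to $\mathcal C(\{0\}\cup\mathcal I)+O(\eps\Psi^q)$ in the sense of $\doteq$. The term $-x_0^\top\Sigma h_{y_0}$ is counted with $\mathcal I=\emptyset$.

We need one cancellation. For deterministic sequences $(u_a)$ and $(v_b)$, summing first and then using \eqref{eq_ll} gives
\begin{equation}\label{eq_resum}
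\sum_{ab}u_av_b\big(\wh g_l^{(1)}-g_l^{(1)}\big)\prec\Psi|u||v|.
\end{equation}

\emph{Case $q=1$.} For $m=2$, by \eqref{eq_S} and \eqref{eq_delta},
\[
x_0^\top(\mathsf S[G]-\Sigma)h_{y_0}=\sum_\mu\delta_\mu\,x_0^\top C_{\bar\mu}y_0+\Op(\Psi^2)\doteq O(\eps\Psi).
\]
For $m=3$, we have $g_0^{(3)}=\pi_a\pi_bg_0^{(1)}$ and
\[
\wh g_0^{(3)}=\pi_a\pi_b\wh g_0^{(1)}+\Op\big(\Psi\sigma(|(x_0)_a|+|(x_0)_b|)\big).
\]
By \eqref{eq_resum} and Cauchy--Schwarz, the term equals $\mathcal C(\{0\})+\Op(\Psi^2)$. For $m\ge4$, it is $\Op(\langle\sigma^2\rangle)=\Op(\Psi^2)$.

\emph{Case $q=2$, with $\mathcal I=\{l\}$.} For $m=2$, \eqref{eq_pair} gives
\[
n^{-1}\big([x_0,h_{x_l}]^\top\Omega[h_{y_0},h_{y_l}]+[x_0,h_{y_l}]^\top\Omega[h_{y_0},h_{x_l}]\big).
\]
Replacing $h_{x_l},h_{y_l}$ by $x_l,y_l$ in the brackets containing $x_0$ costs $\Op(\Psi^3)$. Then \eqref{eq_two} produces the $K$ part of $\mathcal C(\{0,l\})$, with error $n^{-1}\eps\kappa^{-1/2}=\eps\Psi^2$.

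For $m=3$, the two exponents are $1$ and $2$, in either order. Write
\[
\wh g^{(1)}\wh g^{(2)}-g^{(1)}g^{(2)}=\wh g^{(1)}(\wh g^{(2)}-g^{(2)})+(\wh g^{(1)}-g^{(1)})g^{(2)}.
\]
The first part contributes $\Op(\sqrt n\,\Psi\langle\rho_a\rho_b\sigma\rangle)=\Op(\sqrt n\,\Psi^4)$. In the second, $g^{(2)}=x_ay_a\pi_b+x_by_b\pi_a$ is a sum of two arrays $u_av_b$ with $|u||v|\lesssim\sqrt n$. By \eqref{eq_resum}, it contributes $\Op(\Psi/n)$. This gives the $\fc_3$ part of $\mathcal C(\{0,l\})$.

For $m=4$, the exponents $(2,2)$ give the $\fc_4$ part, with error $\Psi\langle\sigma^3\rangle\lesssim\Psi/n$. The exponents $(1,3)$ and $(3,1)$ give $\Op(\langle\rho_a^2\rho_b^2\rangle)=\Op(\Psi^4)$. For $m\ge5$, the term is $\Op(n^{-1/2}\langle\sigma^4\rangle)=\Op(n^{-3/2})$. All these errors are $\Op(\eps\Psi^2)$.

\emph{Case $q\ge3$.} For $m=q$, all exponents equal one. Removing the hats gives $\mathcal C(\{0\}\cup\mathcal I)$, with error
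\[
n^{2-q/2}\Psi\langle\sigma\rho_a^2\rho_b^2\rangle\lesssim\eps n^{-q/2}.
\]
If $m=q+1$, at least two exponents equal one. If $m=q+2$, at least one does. The terms with $m=q+1$, $m=q+2$ and $m\ge q+3$ are therefore dominated by $n^{-q/2}$ times, respectively,
\[
n^{3/2}\langle\sigma^2\rho_a^2\rho_b^2\rangle\lesssim\sqrt n\,\Psi^2,\qquad n\langle\sigma^4\rho_a\rho_b\rangle\lesssim\Psi,\qquad \sqrt n\,\langle\sigma^6\rangle\lesssim n^{-1/2}.
\]
They are all $\Op(\eps\Psi^q)$.

With $\mathcal J=\{1,\dots,k\}$, we have shown that
\[
\E[Y_0F_{\mathcal J}]=\sum_{\mathcal I\subset\mathcal J}\mathcal C(\{0\}\cup\mathcal I)\,\E F_{\mathcal J\setminus\mathcal I}+\Op(\eps\Psi^{k+1}).
\]
The true cumulants satisfy this recursion with no error term. Since $\E F_{\mathcal J\setminus\mathcal I}\prec\Psi^{k-|\mathcal I|}$, the lemma follows by induction on $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}
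\textbf{Step 1: The cumulants.}
With high probability,
\[
Y(x)=\frac1{2\pi\mathrm i}\oint_{\partial\DD}\Big[\frac{(Rx)^\top\Xi(z)\phi}{z-\theta}+\frac{(x^\top\phi)\,\phi^\top\Xi(z)\phi}{2(z-\theta)^2}\Big]dz.
\]
Let $Y^\circ(x)$ be the same integral over $\partial\DD\cap\DD^\circ$. The omitted arcs have relative length $O(n^{-9})$, so Lemma~\ref{lem_lin} also holds for $Y^\circ$. Both $x^\top(\psi-\phi)$ and $Y^\circ(x)$ are deterministically bounded by $n^{O(1)}\|x\|_*$. Their joint cumulants therefore agree up to the error in the theorem.

The variable $Y^\circ(x)$ is an integral of forms of the type in Lemma~\ref{lem_cum}, against complex measures of total variation $O(\kappa^{1/4}\|x\|_*)$. Cumulants are multilinear, so we may integrate that lemma. Since $\kappa^{1/4}\Psi=n^{-1/2}$, the error is the one claimed. In the deterministic main terms we restore the arcs, at negligible cost. Cauchy's formula then turns the $l$-th integral into $\mathcal D_{x_l}$. This turns $g_l^{(\nu)}$ into $g_{ab}^{(\nu)}(x_l)$. As $K$ is symmetric both as a matrix and in $(z,z')$, the $K$ part becomes \eqref{eq_V}.

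\medskip\noindent\textbf{Step 2: The order of $\mathcal V$.}
Suppose $A,B\succeq\tau I$. Let $\phi_1,\phi_2$ be the projections of $\phi$ on the two blocks. The equation $\phi=\Pi W\Lambda W^\top\phi$ gives $|\phi_1|\asymp|\phi_2|$, so $\kb_1\asymp\kb_2\asymp\kappa^{1/2}$. Write $\xi=x^\top\phi$ and $Rx=\rb_0+c_1\phi_1+c_2\phi_2$, where $[\rb_0,\phi]=0$. Then
\[
n\mathcal V(x,x)=[\rb_0,\rb_0]^\top K\kb+\frac12\sum_{\alpha\beta}\kb_\alpha\kb_\beta
\begin{pmatrix}c_\alpha+c_\beta\\ \xi/\kappa\end{pmatrix}^{\!\top}\!
\begin{pmatrix}K_{\alpha\beta}&\kappa\partial_zK_{\alpha\beta}\\ \kappa\partial_zK_{\alpha\beta}&\kappa^2\partial_z\partial_{z'}K_{\alpha\beta}\end{pmatrix}\!
\begin{pmatrix}c_\alpha+c_\beta\\ \xi/\kappa\end{pmatrix}.
\]
By Lemma~\ref{lem_basic} and Cauchy's estimate, each $2\times2$ matrix has entries $O(\kappa^{-1/2})$, and $K_{\alpha\beta}\asymp\kappa^{-1/2}$. Its determinant is $\kappa^2K_{\alpha\beta}^2\,\partial_z\partial_{z'}\log K_{\alpha\beta}$.

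Each $t_\mu$ has the form $\sum_jf_j(z)f_j(z')$, with $f_j$ real on the real axis. At $(\theta,\theta)$, Cauchy--Schwarz thus gives $\partial_z\partial_{z'}\log t_\mu\ge0$. The product $t_1t_2$ has the same form, so $\partial_z\partial_{z'}(t_1t_2)\ge0$. Consequently,
\[
\partial_z\partial_{z'}\log K_{\alpha\beta}\ge\frac{(\partial_z(t_1t_2))^2}{(1-t_1t_2)^2}\gtrsim\kappa^{-2}.
\]
Both eigenvalues of each matrix are therefore $\asymp\kappa^{-1/2}$. It follows that
\[
n\mathcal V(x,x)\asymp|\rb_0|^2+\kappa^{1/2}(c_1^2+c_2^2)+\kappa^{-3/2}\xi^2\asymp\|x\|_*^2 .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor_clt}}
Let $\|x\|_*\lesssim1$, $\rb=Rx$ and $\xi=x^\top\phi$. In the component notation of Lemma~\ref{lem_cum},
\[
g^{(1)}_{ab}=\rb_a\phi_b+\rb_b\phi_a,\qquad g^{(2)}_{ab}=\rb_a\phi_a\pi_b+\rb_b\phi_b\pi_a+\tfrac12\xi(\phi_a^2\pi_b'+\phi_b^2\pi_a').
\]
For non-Gaussian noise, these arrays satisfy $\|g^{(1)}\|_{\ell^2}\lesssim1$, $\|g^{(1)}\|_{\ell^\infty}\lesssim\iota$ and $\|g^{(2)}\|_{\ell^2}\lesssim\iota\sqrt n$. Hence, in all cases,
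\begin{equation}\label{eq_iota}
\mathcal K_2(x,x)=\mathcal V(x,x)+O(\iota/n),\qquad \mathcal K_k(x,\dots,x)=O(\iota n^{-k/2})\quad(k\ge3).
\end{equation}
Part (i) follows from Theorem~\ref{thm_main} by the method of moments.

For (ii), let $x=(\omega,0)$. Write $L^{-1}=yy^\top/(z-\theta)+N_0+O(z-\theta)$, where $\phi=\Pi Wy$, $|y|\asymp\kappa^{1/4}$ and $\|N_0\|\lesssim\kappa^{-1/2}$. By \eqref{eq_wood},
\[
R=\Pi+\Pi WN_0W^\top\Pi+\Pi'Wy\phi^\top+\phi y^\top W^\top\Pi'.
\]
Using $J_1^2=J_1-\sM_2AJ_1^2$, we find $|W^\top\Pi x|\lesssim\delta\kappa^{1/2}$ and $|W^\top\Pi'x|\lesssim\delta\kappa^{-1/2}$. Therefore
\[
|\xi|\lesssim\delta\kappa^{3/4},\qquad|Rx-\Pi x|\lesssim\delta,\qquad|[Rx,\phi]|\lesssim\delta\kappa^{1/4},\qquad\|x\|_*\lesssim1.
\]
With $j=K\kb$, formula \eqref{eq_V} becomes $n\mathcal V(x,x)=j_1\,x^\top\Pi C_1\Pi x+O(\delta)$.

It remains to identify $j_1$. By \eqref{eq_sprime}, $(-s_2',-s_1')^\top=K(q_1,q_2)^\top$. The normalization of $\phi$ thus reads $\sum_\alpha(|\phi_\alpha|^2+q_\alpha j_\alpha)=1$. From $T(\theta)\phi=0$, \eqref{eq_dyson} and \eqref{eq_K}, respectively,
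\[
\theta|\phi_\alpha|^2=s_{\bar\alpha}\kb_\alpha+\tfrac12\bar\ub^\top S\bar\vb,\qquad \theta q_\alpha=s_\alpha+s_{\bar\alpha}t_\alpha,\qquad \kb_\alpha=j_{\bar\alpha}-t_\alpha j_\alpha.
\]
Hence $\theta(|\phi_\alpha|^2+q_\alpha j_\alpha)=s_1j_1+s_2j_2+\frac12\bar\ub^\top S\bar\vb$ does not depend on $\alpha$. Each summand in the normalization therefore equals $1/2$, and $2j_1=(1-|\bar\ub|^2)/q_1$. Since $\omega^\top\wt\ub_i=\sqrt2\,x^\top\psi$, part (ii) follows from \eqref{eq_iota}. The argument for $\wt\vb_i$ is the same. \qed

\subsection{Proof of Theorem~\ref{thm_random}}
\textbf{Step 1: The outlier.}
Fix $i\le r^+$ and drop it from subscripts where possible. Let $f_\alpha(z)=-zm_\alpha(z^2)$. This is the normalized trace of the $\alpha$-th block of $\Pi$, and $f_1f_2=\mathcal T(z^2)$. Let $\theta$ solve $f_1f_2=d_i^{-2}$, and put $\lambda=\theta^2$.

As in Lemma~\ref{lem_basic}, $f_\alpha(s)\asymp1$ and $-f_\alpha'(s)\asymp(s-\sqrt{\lambda_+})^{-1/2}$ for bounded $s>\sqrt{\lambda_+}$. Integrating gives $\kappa\asymp(d_i-\gamma)^2$, so $\eps\asymp\eps_i$. Moreover,
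\begin{equation}\label{eq_a}
a_\alpha=\frac{-2f_\alpha}{d_i^2(f_1f_2)'}\asymp\kappa^{1/2},\qquad d_if_\alpha\sqrt{a_{\bar\alpha}}=\sqrt{a_\alpha}.
\end{equation}

Let $\mathbf g_k\in\R^{p+n}$ consist of the $k$-th columns of the two i.i.d.\ matrices in (v). Gram--Schmidt scales these matrices by $p^{-1/2}$ and $n^{-1/2}$, and multiplies them on the right by $r\times r$ matrices $I+\Op(n^{-1/2})$. Use \eqref{eq_ll} conditionally on $W$, together with the standard moment bounds for linear and quadratic forms in i.i.d.\ variables. For a deterministic unit $x$, this gives, on $\DD$,
\[
|W^\top Gx|\prec\Psi,\qquad \wh L=L_0+\Op(\Psi),\qquad L_0=\bigoplus_{k=1}^r\begin{pmatrix}-f_1&1/d_k\\1/d_k&-f_2\end{pmatrix}.
\]
Here the $k$-th block acts on the coordinates of $\ub_k$ and $\vb_k$. At $\theta$, it has determinant $d_i^{-2}-d_k^{-2}$, norm $O(1/d_k)$ and negative trace of order one. By (v), the nonzero eigenvalues of $L_0(\theta)$ have modulus $\gtrsim\kappa^{1/2}$, and $n_-(L_0(\theta))=r+i-1$. So Lemma~\ref{lem_pole} applies with index $i$. By \eqref{eq_a}, its vector $y$ equals $d_i(\sqrt{a_2},\sqrt{a_1})/\sqrt2$ on the $i$-th block and vanishes elsewhere.

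\medskip\noindent\textbf{Step 2: Linearization in the signal.}
From \eqref{eq_wood},
\[
\wt GW\Lambda=GW\wh L^{-1},\qquad \Lambda W^\top\wt GW\Lambda=\wh L^{-1}-\Lambda.
\]
On $\partial\DD$ we have $\wh L^{-1}=L_0^{-1}+\Op(\Psi/\kappa)$. Let $\psi=(\wt\ub_i,\wt\vb_i)/\sqrt2$ and $\wh y=\Lambda W^\top\psi$. Contour integration gives
\[
\wh y\wh y^\top=yy^\top+\Op(\Psi),\qquad (x^\top\psi)\wh y^\top=x^\top G(\theta)Wyy^\top+\Op(\Psi^2).
\]
Since $\Psi\asymp\eps|y|^2$, the first relation and the sign convention imply $\wh y=y+\Op(\eps|y|)$. Multiplying the second by $y/|y|^2$ yields $x^\top\psi=x^\top G(\theta)Wy+\Op(\eps n^{-1/2})$. In particular, $x^\top\psi\prec n^{-1/2}$. Undoing Gram--Schmidt costs $\Op(1/n)$, so
\begin{equation}\label{eq_linsig}
\sqrt2\,x^\top\psi=\ell(x)^\top\mathbf g_i+\Op(\eps n^{-1/2}),\qquad \ell(x)=d_i\diag\big(\sqrt{a_2/p}\,I_p,\ \sqrt{a_1/n}\,I_n\big)G(\theta)x.
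\end{equation}

\medskip\noindent\textbf{Step 3: Second moments.}
Condition on $Z$, discarding the negligible event $\|Z\|>\sqrt{\lambda_+}+\kappa/4$. Put $x_1=(\omega_I,0)$, $x_2=(0,\omega_J)$, $\ell_\alpha=\ell(x_\alpha)$ and $\ell_\alpha^0=x_\alpha/\sqrt{n_\alpha}$. Then $\omega_I^\top\ub_i=\ell_1^{0\top}\mathbf g_i+\Op(1/n)$, and similarly for $\vb_i$.

The matrix $P=\diag(I_p,-I_n)$ anticommutes with $H$. Hence $GPG=(PG+GP)/(2z)$, while $G^2=-G'$. All inner products of $\ell_1,\ell_2,\ell_1^0,\ell_2^0$ are therefore linear in $G(\theta)$ and $G'(\theta)$. Replace these by $\Pi(\theta)$ and $\Pi'(\theta)$. By \eqref{eq_ll}, Cauchy's estimate and \eqref{eq_a}, the error is $\Op(\eps/n)$. Since $\Pi$ is block diagonal, inner products between vectors with different $\alpha$ are $\Op(\eps/n)$.

For equal $\alpha$, let $\omega$ be the corresponding patch, and put $m_{\alpha,\omega}(\lambda)=-\omega^\top J_\alpha(\lambda)\omega/\lambda$. Up to $\Op(\eps)$, we obtain
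\begin{equation}\label{eq_chie}
n_\alpha\ell_\alpha^\top\ell_\alpha^0=\sqrt{a_\alpha}\,\frac{m_{\alpha,\omega}}{m_\alpha},\qquad
n_\alpha|\ell_\alpha|^2=d_i^2\Big[a_{\bar\alpha}\lambda m_{\alpha,\omega}'+\frac{n_\alpha}{n_{\bar\alpha}}a_\alpha(\lambda m_{\alpha,\omega})'\Big].
\end{equation}
The first right-hand side is $\chi_\alpha(\omega)$. We check that the second is $e_\alpha(\omega)$, say for $\alpha=1$. It equals $\omega^\top N\omega$, where
\begin{equation}\label{eq_N}
N=\frac{d_i^2a_2}\lambda J_1+d_i^2\Big(a_2+\frac pna_1\Big)\sM_2'AJ_1^2.
\end{equation}
By \eqref{eq_a} and $J_1=J_1^2+\sM_2AJ_1^2$, the matrix $N-Q_1^2$ is a multiple of $AJ_1^2$. Next, $\Tr(J_1-I)=n\lambda\sM_1\sM_2=\Tr(J_2-I)$, so $p(\lambda m_1)'=n(\lambda m_2)'$. This gives
\[
\av(N)=\frac{\lambda m_1'm_2+m_1(\lambda m_2)'}{\mathcal T'}=1.
\]
Thus $N=Q_1^2+\Gamma_1$. Part (i) now follows from \eqref{eq_linsig} and $n_\alpha|\ell_\alpha-\ell_\alpha^0|^2=e_\alpha-2\chi_\alpha+1+\Op(\eps)$.

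\medskip\noindent\textbf{Step 4: Wavelet coefficients.}
Up to $\Op(\eps_{r^+}/n)$, the coefficient in part (ii) equals $\sum_i\mathcal E_i$, where
\[
\mathcal E_i=\varphi_i(\ell_1^\top\mathbf g_i)(\ell_2^\top\mathbf g_i)-d_i(\ell_1^{0\top}\mathbf g_i)(\ell_2^{0\top}\mathbf g_i)\prec1/n.
\]
The vectors $\ell_\alpha$ here depend on $i$ and $Z$. Given $Z$, the $\mathcal E_i$ are independent, and their means are $\Op(\eps_i/n)$. The cross terms are therefore negligible.

The expectation of a product of four linear forms in $\mathbf g_i$ is the sum of the three pairings, plus the fourth cumulant times the sum of the coordinatewise products. The coordinates of $\ell_\alpha$ outside block $\alpha$ are $\Op(n^{-1/2}\kappa^{1/4}\Psi)=\Op(1/n)$, and those of $\ell_\alpha^0$ vanish. So the coordinatewise product of a vector with $\alpha=1$ and a vector with $\alpha=2$ has squared norm $\Op(n^{-3})$. By Cauchy--Schwarz, the fourth-cumulant terms are $\Op(n^{-3})$. Pairings that mix the two values of $\alpha$ are $\Op(\eps_i^2/n^2)$. The remaining pairings give
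\[
pn\,\E[\mathcal E_i^2\mid Z]=\varphi_i^2e_1e_2-2\varphi_id_i\chi_1\chi_2+d_i^2+\Op(\eps_i).
\]
Summing over $i$ and averaging over $Z$ proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop_est}}
Keep the notation of the preceding proof, and let $x=(\omega,0)$. On $\partial\DD$, \eqref{eq_wood} gives
\[
x^\top\wt Gx=x^\top\Pi x+\Op(\Psi+\Psi^2\kappa^{-1/2})=-z\,m_{1,\omega}(z^2)+\Op(\Psi).
\]
The left side equals $\sum_kz(\omega^\top\wt\ub_k)^2/(z^2-\wt\lambda_k)$. Its $i$-th term is $\Op(1/(n\kappa))=\Op(\Psi)$ on $\partial\DD$. With high probability, the other terms are analytic in $\DD$. By the maximum principle, $\wh m_{1,\omega}(z^2)-m_{1,\omega}(z^2)\prec\Psi$ throughout $\DD$.

Cauchy's estimate, Lemma~\ref{lem_basic}(b) and $\wt\lambda_i-\lambda\prec\eps\kappa$ then give
\[
\wh m_{1,\omega}(\wt\lambda_i)=m_{1,\omega}(\lambda)+\Op(\Psi),\qquad \wh m_{1,\omega}'(\wt\lambda_i)=m_{1,\omega}'(\lambda)+\Op(\eps\kappa^{-1/2}).
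\]
The same holds for $\alpha=2$, and for $\wh m_\alpha$ by averaging over a basis. Since $|m_\alpha|\asymp1$ and $|\mathcal T'|\asymp\kappa^{-1/2}$, both $\wh d_i$ and $\wh a_\alpha$ have relative error $\Op(\eps)$. Comparing \eqref{eq_est} with the right-hand sides of \eqref{eq_chie}, and using $a_\alpha\asymp\kappa^{1/2}$, proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor_risk}}
In \eqref{eq_N}, the coefficient of $AJ_1^2$ is positive and of order one. Thus $e_{1,i}\asymp1$, and likewise $e_{2,i}\asymp1$. By Proposition~\ref{prop_est} and a union bound, all weights are within $\Op(\eps_i)$ of $w_{\alpha,i}=\chi_{\alpha,i}/e_{\alpha,i}$. Replacing $\wh w$ and $\wh d_i$ by $w$ and $d_i$ therefore changes $\wh S$ by $\Op(\eps_{r^+})$ in Frobenius norm. As $\wh S$ is polynomially bounded, the risk also changes by $\Op(\eps_{r^+})$.

Apply Theorem~\ref{thm_random}(ii) with $\varphi_i=d_iw_{1,i}(\omega_I)w_{2,i}(\omega_J)$, and sum over $I,J$. This gives the risk formula.

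Over a basis, $\chi_{\alpha,i}$ has average $\sqrt{a_{\alpha,i}}$ and $e_{\alpha,i}$ has average $1$. If $\varphi_i$ does not depend on $I,J$, the leading term of the risk is thus $\sum_i(\varphi_i^2-2\varphi_id_i\sqrt{a_{1,i}a_{2,i}}+d_i^2)$. Its minimum is $\sum_id_i^2(1-a_{1,i}a_{2,i})$. The same averages and Cauchy--Schwarz give $b_{\alpha,i}\ge a_{\alpha,i}$, together with the equality case.

Finally, if $A\omega=x\omega$, then \eqref{eq_N} shows that $e_{1,i}/\chi_{1,i}$ is a constant plus a positive multiple of $x/(1+\sM_2x)$. This is strictly increasing on $[0,\|A\|]$, which proves the last assertion. \qed

\end{document}
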